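\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\df}{\overset{def}{=}}

\title{When String Stability Survives Time-Varying Delays:\\ The Role of Exchanging Control Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study strings of agents that start from equilibrium and run identical linear predecessor-following laws, with one radio message per link subject to an unknown time-varying delay. Suppose that, for each constant delay in an interval, the law does not amplify peaks and its impulse response has infinite duration. We prove that the $m$-th derivative of position ($m=0,1,2$) then obeys a bound independent of the number of agents, under all measurable delays in that interval, if and only if the message contains no derivative of order below $m$. Thus exchanging control actions protects accelerations, while exchanging speeds or positions does not. With action exchange and bounded leader maneuvers, the worst-case effect of the delays on the speed and spacing of the $k$-th agent even decays, as $O(k^{-1/2}\log k)$. For random delays that are independent between links and have a fixed one-time distribution, the worst mean-square growth is exactly that of delays frozen in time. These results answer a question of Sab\u{a}u, Mor\u{a}rescu, Bu\c{s}oniu and Jadbabaie. In the linear drag-free case their law is not robust uniformly in the number of agents, but a simple variant is, at the same headway and without synchronized clocks. For gentle leader accelerations the variant also covers heterogeneous nonlinear agents with known models and nonlinear spacing potentials of common curvature.
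\end{abstract}

\section{Introduction}

Closely spaced strings of automated vehicles rely on radio links. Each vehicle measures its distance to the predecessor and receives a message from it, most often the commanded acceleration. The central requirement is string stability: the response to a maneuver of the leader must remain bounded however long the string is \cite{Swaroop}. For linear laws it is checked on a single link. The $\mathcal{H}_\infty$ norm of the link controls signal energy, and the total variation of its impulse response controls peaks \cite{Ploeg}. The peak test amounts to nonnegativity of the impulse response, and it also yields collision avoidance \cite{Lunze}.

Communication delays can destroy these properties \cite{Liu,Peters}. A constant delay can be included in the link transfer function, which leads to explicit designs \cite{Ploeg,Ma}. Real delays vary in time, however, and they jump whenever a held packet is replaced. In a general feedback system, stability for every constant delay in an interval does not imply stability when the delay varies in that interval \cite{Louisell}.

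Time variation has therefore been treated by separate methods. These include small-gain criteria \cite{Kao}, Lyapunov arguments for the convergence of a platoon \cite{diBernardo}, and sufficient conditions for $\mathcal{L}_2$ string stability based on hybrid models \cite{Dolk}. For random delays there are moment analyses of particular packet-loss models \cite{Qin} and a recent sufficient condition for expected string stability \cite{Aguilera}. To our knowledge, no earlier result determines when a constant-delay certificate alone gives length-independent bounds under delays that vary arbitrarily over the whole certified interval.

\subsection{Motivation and Scope}

Sab\u{a}u, Mor\u{a}rescu, Bu\c{s}oniu and Jadbabaie \cite{Source}, building on \cite{TAC}, argue that agents should communicate control actions rather than measurements. Their scheme decouples the links exactly. It does so by using synchronized clocks to pad every delay to its worst-case value, which then becomes the time headway. In their conclusions they report that simulations seem to tolerate time-varying delays as well, and they leave the cause as an open question.

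We show that the order of the derivative being transmitted decides whether a peak guarantee survives such delays. After a change of variable, each agent computes an average of the past of its predecessor, and the current delay selects the averaging kernel. If positions are transmitted, the delay changes the mean of that kernel. If speeds are transmitted, it changes the variance. If accelerations are transmitted, it changes only the third and higher moments. A long string forgets these moments, as a sum of random variables does in the central limit theorem.

\subsection{Contributions}

Items 1--4 concern identical linear laws of the form (\ref{law}) below. All items assume that the string starts from equilibrium. No bound on the rate of change of the delays is ever imposed.

\begin{enumerate}
\item For laws that pass the constant-delay peak test of Definition~\ref{peak}, we determine exactly which of position, speed and acceleration retain length-independent bounds under time-varying delays (Theorem~\ref{main}). The interval of delays need not be short. When a bound fails, the gain grows at least as a power of the length.

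\item For such laws with action exchange, the combined effect of the delays of all preceding links on speed, acceleration and spacing tends to zero along the string, for bounded leader maneuvers.

\item The $\mathcal{H}_\infty$ test cannot replace the peak test (Proposition~\ref{counter}). For strictly proper action-exchange laws, a strict $\mathcal{H}_\infty$ test does give a positive jitter margin independent of the length (Proposition~\ref{small}).

\item For random delays that are independent between links and have a given one-time distribution, we find the exact worst-case mean-square growth over all correlations in time (Theorem~\ref{random}). For the linear drag-free form of the law in \cite{Source}, symmetric jitter causes growth that is exponential but very slow (Proposition~\ref{sourcelaw}).

\item A static law without clocks has uniform peak bounds at a headway equal to the largest delay, and uniform mean-square bounds at a headway equal to the mean delay. The peak bounds extend to heterogeneous nonlinear agents with known models and to nonlinear potentials of common curvature, provided that the leader accelerates gently (Section~\ref{design}).
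\end{enumerate}

The proofs use three classical tools: coupling of Markov chains \cite{Lindvall}, Lindeberg's replacement argument \cite{Lindeberg}, and maximum-norm estimates for convolution powers in the style of Thom\'ee \cite{Thomee}. The failure for speed exchange is a counterpart of the anomalous concentration of martingales with controlled variance \cite{GPZ,AZ}. The form of the static law in Section~\ref{design} is standard, and its constant-delay $\mathcal{H}_\infty$ analysis is in \cite{Ma}.

\subsection{Organization of the Paper}

Section~II states the problem and Section~III introduces the change of variable. Section~IV contains the main theorem. Section~V treats random delays, and Section~VI gives the controller and a numerical instance.

\section{Framework and Problem Statement}

We write $\partial=d/dt$ and $\|w\|=\sup_t|w(t)|$, and $\|w\|_2$ is the $\mathcal{L}_2$ norm. A stable proper transfer function is identified with its impulse response, a finite measure that acts by the convolution $*$. The letters $C$ and $c$ denote positive constants that may change from line to line. They never depend on the agent index, on the leader's motion or on how the delays vary within their given range.

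\subsection{Agents and Control Laws}

As in \cite{Source}, the agents $k=0,1,2,\dots$ obey
\begin{equation}\label{plant}
\dot y_k=v_k,\qquad \dot v_k=f_k(v_k)+u_k ,
\end{equation}
and agent $0$ is the leader. Each agent knows its own $f_k$ and its speed. It can therefore assign, and transmit, its \emph{net action} $a_k\df u_k+f_k(v_k)$. For $t\le0$ the string is at rest, and the spacings $z_k\df y_{k-1}-y_k$ have their desired values $\delta_k$. We put $x_k(t)\df y_k(t)-y_k(0)$.

We consider all closed loops of the form
\begin{equation}\label{law}
\begin{split}
D(\partial)x_k(t)={}&\big[M(\partial)x_{k-1}\big](t-\theta_k(t))\\
&+\big[R(\partial)x_{k-1}\big](t-\tau),\qquad k\ge1 .
\end{split}
\end{equation}
Here $D,M,R$ are real polynomials and $\tau\ge0$ is constant. The polynomial $D$ is Hurwitz of degree $p\ge2$, $M\neq0$, and
\[
\deg M\le p,\quad \deg R<p,\quad D(0)=M(0)+R(0).
\]
The first term on the right of (\ref{law}) is the radio message. The second comes from the ranging sensor.

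\begin{defn}
The \emph{order} $r$ of the law is the multiplicity of $0$ as a root of $M$. The law is an \emph{action-exchange law} if $r\ge2$, that is, if the message contains neither position nor speed.
\end{defn}

With $f_k=0$, common gains $\beta,\kappa>0$ and a quadratic potential, the law of \cite{Source} designed for the delay $\tau$ is
\begin{equation}\label{theirs}
D=s^2+\beta s+\kappa,\quad M=s^2,\quad R=\beta s+\kappa .
\end{equation}
The cooperative cruise controller of \cite{Ploeg}, with actuator lag $\tau_a$ and headway $h$, has $M=s^2(1+\tau_as)$, $R=\beta s+\kappa$ and $D=(1+hs)(M+R)$. Both laws have order two.

A \emph{delay pattern} in $\Theta=[\theta_-,\theta_+]$, where $0\le\theta_-<\theta_+$, is any sequence of Borel functions $\theta_k:\R\to\Theta$. The leader's motion $x_0$ is the $p$-fold integral of a locally bounded Borel function $x_0^{(p)}$ that vanishes for $t\le 0$. Equation (\ref{law}) then defines $x_k^{(p)}$ at every instant.

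\subsection{Constant Delays and Robustness}

For a constant delay $\theta$, the transfer function of a link is
\begin{equation}\label{T}
T_\theta(s)\df\frac{M(s)e^{-\theta s}+R(s)e^{-\tau s}}{D(s)} .
\end{equation}
Let $\mu_\theta$ be its impulse response. Since $T_\theta(0)=1$, the link has peak gain at most one exactly when $\mu_\theta$ is a probability measure.

\begin{defn}\label{peak}
The law \emph{passes the peak test on $\Theta$} if, for each $\theta\in\Theta$, $\mu_\theta$ is a probability measure with unbounded support.
\end{defn}

The condition on the support only excludes the cancellation of all the poles in (\ref{T}). For $m=0,1,2$ we measure a motion by
\[
|x|_m\df\sum_{i=m}^p\|x^{(i)}\| .
\]
For example, if $p=2$ then $|x_k|_2=\|a_k\|$ and $|x_k|_1=\|v_k\|+\|a_k\|$.

\begin{defn}
The law is \emph{$m$-robust on $\Theta$} if there is $C$ such that $|x_k|_m\le C|x_0|_m$ for all $k$, all leader motions and all delay patterns in $\Theta$.
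\end{defn}

Under the peak test, this inequality holds with $C=1$ for delays that are constant in time. The problem is to decide when it survives time variation.

\section{A Variable in Which the Delay Is Frozen}

The position $x_k(t)$ depends on the whole history of $\theta_k$. The signal
\[
w_k\df D(\partial)x_k
\]
depends on $\theta_k$ only through its present value.

\begin{lem}\label{freeze}
For every delay pattern, $w_k=P_kw_{k-1}$, where
\begin{equation}\label{P}
(P_kw)(t)\df\int w(t-\ell)\,\mu_{\theta_k(t)}(d\ell).
\end{equation}
The moments of $\mu_\theta$ of order at most $r$ do not depend on $\theta$. The moment of order $r+1$ is a nonconstant affine function of $\theta$.
\end{lem}

\begin{IEEEproof}
The initial conditions are zero, so $x_{k-1}^{(i)}=(s^i/D)*w_{k-1}$ at every instant, for $0\le i\le p$. Substitution in (\ref{law}) gives (\ref{P}). The claims on moments follow from
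\[
\begin{split}
T_\theta-T_{\theta'}&=\frac MD\big(e^{-\theta s}-e^{-\theta's}\big)\\
&=\frac{M^{(r)}(0)}{r!\,D(0)}(\theta'-\theta)s^{r+1}+O(s^{r+2}).
\end{split}
\]
\end{IEEEproof}

The measures $\mu_\theta$, $\theta\in\Theta$, have uniformly exponential tails. Hence $P_k$ acts on all Borel functions of polynomial growth on $\R$. Since $P_kw$ jumps when $\theta_k$ does, we need seminorms that allow a bounded rough part. Put $[w]_0\df\|w\|$ and, for $m=1,2,3$,
\[
[w]_m\df\inf\big\{\|\varphi\|+\|g^{(m)}\| \;:\; w=\varphi+g\big\},
\]
where $g$ is continuous with an essentially bounded weak derivative $g^{(m)}$.

\begin{lem}\label{norms}
Let $0\le m\le l\le3$.

\noindent{\bf (i)} If a signed measure $\eta$ annihilates the polynomials of degree less than $m$, then
\[
\|\eta*w\|\le[w]_m\int(1+|\ell|^m)\,|\eta|(d\ell).
\]
{\bf (ii)} $[w]_l\le C[w]_m$.

\noindent{\bf (iii)} For $m\le2$ and $x$ starting from rest,
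\[
c|x|_m\le[D(\partial)x]_m\le C|x|_m .
\]
{\bf (iv)} $|w(t)-w(t')|\le(2+|t-t'|)[w]_1$, and
\[
[w]_1\le2\sup_{|t-t'|\le1}|w(t)-w(t')| .
\]
{\bf (v)} Let $Q$ be convolution by a finite measure with exponential tails. Suppose that for all large $j$ the kernel $q_j$ of $Q^j$ satisfies $\int|q_j^{(i)}|\le Cj^{-i/2}$ for $0\le i\le3$. Then
\begin{equation}\label{heat}
[Q^jw]_l\le C(j+1)^{-(l-m)/2}[w]_m,\qquad j\ge0 .
\end{equation}
\end{lem}

\begin{IEEEproof}
(i) Write $w=\varphi+g$ and subtract from $g$ its Taylor polynomial of degree $m-1$ at the point of evaluation.

(ii) Let $\eta$ be smooth and compactly supported, with integral one and vanishing first and second moments. By (i), both $\|w-\eta*w\|$ and $\|\eta^{(l)}*w\|$ are at most $C[w]_m$.

(iii) For the left inequality, apply (i) to $s^i/D$ with $m\le i\le p$. For the right one, the terms $x^{(i)}$ of $D(\partial)x$ with $i\ge m$ are bounded by $|x|_m$. Those with $i<m$ satisfy $[x^{(i)}]_{m-i}\le\|x^{(m)}\|$, and (ii) applies.

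(iv) The first inequality follows from the definition. For the second, take $g(t)=\int_t^{t+1}w$.

(v) For large $j$ use $(Q^jw)^{(l)}=q_j^{(l)}*\varphi+q_j^{(l-m)}*g^{(m)}$. For the remaining $j$ use $[Qw]_m\le C[w]_m$ and (ii).
\end{IEEEproof}

\section{Robustness to Arbitrary Delay Variation}

The next theorem is the main result of the paper. We write $L_k\df\log(k+1)$.

\begin{theorem}\label{main}
Let the law (\ref{law}) have order $r$ and pass the peak test on $\Theta$.

\noindent{\bf (A)} For $m\in\{0,1,2\}$, the law is $m$-robust on $\Theta$ if and only if $m\le r$.

\noindent{\bf (B)} Let $r\ge2$. Let $(x_k,z_k)$ and $(\tilde x_k,\tilde z_k)$ be the responses to the same leader under any two delay patterns in $\Theta$. Then, for $k\ge1$ and $l=0,1,2$,
\begin{align}
|x_k-\tilde x_k|_l&\le Ck^{-l/2}L_k\,|x_0|_1,\label{B1}\\
\|z_k-\tilde z_k\|&\le Ck^{-1/2}L_k\,|x_0|_1,\label{B2}\\
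|x_k-\tilde x_k|_2&\le Ck^{-1/2}L_k\,|x_0|_2,\label{B3}\\
|x_k-\tilde x_k|_1+\|z_k-\tilde z_k\|&\le C|x_0|_2 .\label{B4}
\end{align}

\noindent{\bf (C)} Let $r\ge2$ and $v_0\ge0$. Then $z_k(t)\ge\delta_k-C|x_0|_2$ for all $k$, all $t$ and all delay patterns in $\Theta$. In particular, no collision occurs if $\inf_k\delta_k>C|x_0|_2$.
\end{theorem}

The proof rests on a smoothing estimate that holds for all delay patterns at once.

\begin{lem}\label{coupling}
If the law passes the peak test on $\Theta$ and $r\ge1$, then for every delay pattern and every $n\ge0$,
\begin{align}
[P_n\cdots P_1w]_1&\le C(n+1)^{-1/2}\|w\|,\label{mix}\\
[P_n\cdots P_1w]_1&\le C[w]_1 .\label{lip}
\end{align}
\end{lem}

\begin{IEEEproof}
\emph{Step 1: the kernels.} By Lemma~\ref{freeze}, the $\mu_\theta$ have a common mean $h$. There are $\lambda,c_0>0$ such that a variable $X$ of law $\mu_\theta$ satisfies $\E e^{\lambda X}\le C$ and $\E|X-h|\ge2c_0$, for all $\theta\in\Theta$. The second bound holds because its left side is positive and continuous in $\theta$.

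Let $\varrho_\theta$ be the density of the absolutely continuous part of $\mu_\theta$. Beyond $\max(\theta_+,\tau)$ it is analytic, nonnegative and not identically zero, so it is positive almost everywhere there. The overlap
\[
\int\min\{\varrho_\theta(\ell+\Delta),\varrho_{\theta'}(\ell)\}\,d\ell
\]
is therefore positive. It is continuous in $(\theta,\theta',\Delta)$, because translation is continuous in $\mathcal{L}_1$. Hence for each $\bar\rho$ it has a lower bound $\varepsilon(\bar\rho)>0$ on $\Theta^2\times[-\bar\rho,\bar\rho]$.

\emph{Step 2: the coupling.} We have $(P_n\cdots P_1w)(t)=\E\,w(Y_n)$. Here $Y_0=t$ and $Y_{i+1}=Y_i-X$, where $X$ has conditional law $\mu_{\theta_{n-i}(Y_i)}$. Run a second copy $Y'$ from $t'$, with $|t-t'|\le1$, and put $\rho_i=|Y_i-Y_i'|$. For a threshold $\bar\rho$ fixed below, couple the steps $X,X'$ as follows.
\begin{itemize}
\item If $\rho_i=0$, the steps are equal.
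\item If $0<\rho_i\le\bar\rho$, use the maximal coupling of the new positions. Then $\rho_{i+1}=0$ with conditional probability at least $\varepsilon(\bar\rho)$.
\item If $\rho_i>\bar\rho$, the steps are independent.
\end{itemize}

\emph{Step 3: a drift inequality.} For $N\ge1$ define
\[
\psi(\rho)=N(1-e^{-\rho/N})+\frac{\rho}{1+\rho},\quad
\Psi=\psi+K\mathbf{1}_{\{\rho>0\}} .
\]
Then $0\le\psi'\le2$, $\psi$ is concave, and $|\psi''|$ is decreasing. Condition on the present state, with distance $\rho>0$. The next distance is $\rho'=|\rho+\xi|$, where $\xi=\pm(X-X')$. Thus $\E\xi=0$, $\E|\xi|\le2h$ and $\E e^{\lambda|\xi|}\le C$.

Suppose that $\rho>\bar\rho$. From $\rho'=\rho+\xi+2(\rho+\xi)_-$ we get $0\le\E\rho'-\rho\le Ce^{-\lambda\rho}$. Independence and Jensen's inequality give $\E\xi_-=\frac12\E|\xi|\ge c_0$. Hence
\[
\E(\rho-\rho')_+\ge c_0-Ce^{-\lambda\rho}\ge c_0/2
\]
if $\bar\rho$ is large. Taylor's formula gives
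\[
\psi(\rho')\le\psi(\rho)+\psi'(\rho)(\rho'-\rho)-\tfrac12|\psi''(\rho)|(\rho-\rho')_+^2 ,
\]
and therefore
\[
\E\psi(\rho')-\psi(\rho)\le Ce^{-\lambda\rho}-\frac{c_0^2}{8}\Big(\frac{e^{-\rho/N}}{N}+\frac{2}{(1+\rho)^3}\Big).
\]
Fix $\bar\rho$, independently of $N$, so that the last term absorbs $Ce^{-\lambda\rho}$ for all $\rho>\bar\rho$.

If $0<\rho\le\bar\rho$, then $\E\Psi(\rho')-\Psi(\rho)\le4h-K\varepsilon(\bar\rho)$. Fix $K$ so that this is at most $-1$. In all cases,
\begin{equation}\label{drift}
\E\Psi(\rho')\le\Psi(\rho)-\frac cN\mathbf{1}_{\{0<\rho\le N\}},
\end{equation}
with $c$ independent of $N$.

\emph{Step 4: conclusion.} We have $\Psi(\rho_0)\le K+2$, and $\Psi\ge N/2$ on $[N,\infty)$. So (\ref{drift}) implies
\[
\sum_{i<n}\Prob(0<\rho_i\le N)\le CN,\qquad \Prob(\rho_i>N)\le C/N .
\]
The sequence $\Prob(\rho_i>0)$ is nonincreasing. For $n\ge1$ it follows that $\Prob(\rho_n>0)\le C(N/n+1/N)$. Taking $N=\sqrt n$ and using Lemma~\ref{norms}(iv) proves (\ref{mix}); the case $n=0$ is trivial.

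The coupling does not depend on $N$. Letting $N\to\infty$ in $\E\Psi(\rho_n)\le K+2$ gives $\E\rho_n\le K+2$. With Lemma~\ref{norms}(iv) this proves (\ref{lip}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
By Lemma~\ref{norms}(iii) we may work with $[w_k]_m$ in place of $|x_k|_m$.

{\bf (A)} Necessity is Proposition~\ref{fail} below. For sufficiency, the case $m=0$ follows from $\|P_kw\|\le\|w\|$, and the case $m=1$ is (\ref{lip}).

Now let $r\ge2$. The $\mu_\theta$ have a common mean and a common positive variance. Let $Q$ be convolution by the Gaussian density with this mean and variance. It satisfies (\ref{heat}). The difference between $\mu_\theta$ and this Gaussian annihilates quadratic polynomials, so Lemma~\ref{norms}(i) gives
\[
\|(P_j-Q)w\|\le C[w]_3 .
\]
Let $\phi_l(n)$ be the smallest constant such that $[P_n\cdots P_1w]_l\le\phi_l(n)\|w\|$ for all $w$ and all patterns. The identity
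\[
P_k\cdots P_1-Q^k=\sum_{j=1}^kP_k\cdots P_{j+1}(P_j-Q)Q^{j-1}
\]
and (\ref{heat}) yield, for $l,m\le2$,
\begin{equation}\label{duh}
\begin{split}
&[P_k\cdots P_1w-Q^kw]_l\\
&\qquad\le C[w]_m\sum_{j=1}^k\phi_l(k-j)\,j^{-(3-m)/2}.
\end{split}
\end{equation}
Splitting sums at $j=k/2$ shows that, for $0\le a\le1$,
\begin{equation}\label{sums}
\begin{split}
\sum_{j=1}^k(k-j+1)^{-a}j^{-1}&\le Ck^{-a}L_k,\\
\sum_{j=1}^k(k-j+1)^{-1/2}j^{-1/2}&\le C .
\end{split}
\end{equation}

We know that $\phi_0\le1$ and $\phi_1(n)\le C(n+1)^{-1/2}$. To estimate $\phi_2$, let $\phi_{12}(n)$ be the smallest constant such that $[P_n\cdots P_1w]_2\le\phi_{12}(n)[w]_1$ for all $w$ and all patterns. By (\ref{heat}) and (\ref{duh}), and by cutting the product in half, we have for $n\ge1$
\begin{align*}
\phi_{12}(n)&\le Cn^{-1/2}+C\sum_{j=1}^n\phi_2(n-j)/j,\\
\phi_2(n)&\le\phi_{12}(\lceil n/2\rceil)\,\phi_1(\lfloor n/2\rfloor).
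\end{align*}
Start from $\phi_2\le C\phi_1$, which follows from Lemma~\ref{norms}(ii). One pass through the two inequalities gives $\phi_{12}(n)\le Cn^{-1/2}L_n$, and then $\phi_2(n)\le C(n+1)^{-3/4}$. A second pass gives
\begin{equation}\label{rates}
\phi_{12}(n)\le C(n+1)^{-1/2},\quad \phi_l(n)\le C(n+1)^{-l/2}
\end{equation}
for $l=0,1,2$. Thus (\ref{duh}) becomes
\begin{equation}\label{master}
[w_k-Q^kw_0]_l\le C[w_0]_m\sum_{j=1}^k\frac{j^{-(3-m)/2}}{(k-j+1)^{l/2}} .
\end{equation}
For $l=m$ the sum is bounded, and $[Q^kw_0]_m\le C[w_0]_m$. In particular the law is $2$-robust.

{\bf (B)} The operator $Q$ does not depend on the pattern. So the bound (\ref{master}) also holds for $[w_k-\tilde w_k]_l$. With (\ref{sums}) this proves (\ref{B1}), (\ref{B3}) and the bound on the first term of (\ref{B4}).

For the spacings, $z_k-\delta_k=(1/D)*(I-P_k)w_{k-1}$. Hence $z_k-\tilde z_k$ is the response of $1/D$ to
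\[
(I-P_k)(w_{k-1}-\tilde w_{k-1})+(\tilde P_k-P_k)\tilde w_{k-1}.
\]
By Lemma~\ref{norms}(i), this signal is bounded by
\[
C[w_{k-1}-\tilde w_{k-1}]_1+C[\tilde w_{k-1}]_2 .
\]
By (\ref{heat}) and (\ref{master}), each of these terms is at most $Ck^{-1/2}L_k[w_0]_1$ and also at most $C[w_0]_2$.

{\bf (C)} Let the second pattern be a constant $\theta$. Then $\tilde x_k=\mu_\theta*\tilde x_{k-1}$, where $\mu_\theta$ is a probability measure on $[0,\infty)$. By induction each $\tilde x_k$ is nondecreasing and $\tilde x_k\le\tilde x_{k-1}$. So $\tilde z_k\ge\delta_k$, and (\ref{B4}) finishes the proof.
\end{IEEEproof}

\subsection{Communicating Speeds or Positions}

We now show that every law of lower order is vulnerable, however short the interval of delays.

\begin{prop}\label{fail}
Let the law pass the peak test on $\Theta$, and let $r<m\le2$. There is $\epsilon>0$ such that, for every $n\ge1$, some leader motion with $0<|x_0|_m<\infty$ and some delay pattern in $\Theta$ give
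\[
\|x_n^{(m)}\|\ge cn^{\epsilon}|x_0|_m .
\]
\end{prop}

\begin{IEEEproof}
We prescribe the signals $w_k$ and then solve for the delays. Let $h$ and $\sigma^2$ be the mean and variance of $\mu_\theta$ at the midpoint of $\Theta$. For $N\ge1$ put
\[
H(N,t)=\begin{cases}t,&r=0,\\ t^2-\sigma^2N,&r=1,\end{cases}
\]
and $U(N,t)=H(N,t)\,q^{-\epsilon}$, where $q=t^2+N$ and $0<\epsilon<1/2$. Let $Z=h-X$, with $X$ of law $\mu_\theta$. By Lemma~\ref{freeze},
\[
d_\theta\df\E H(N+1,t+Z)-H(N,t)
\]
does not depend on $(N,t)$, and it has opposite nonzero signs at $\theta_-$ and $\theta_+$. If $r=1$, then also $\E Z=0$.

Put $\zeta=(2tZ+Z^2+1)/q$, so that $(t+Z)^2+N+1=q(1+\zeta)$. We have $|\zeta|\le(1+|Z|)^2q^{-1/2}$ and $1+\zeta\ge1/(2+2Z^2)$. Taylor's formula gives
\[
(1+\zeta)^{-\epsilon}=1-\frac{2\epsilon tZ}{q}+O\Big(\frac{\epsilon(1+|Z|)^{10}}{q}\Big).
\]
Multiply by $H(N+1,t+Z)$ and take expectations. For $r=0$ use $|t|\le q^{1/2}$. For $r=1$ use also $\E Z=0$, $H(N,t)=O(q)$ and
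\[
H(N+1,t+Z)-H(N,t)=O\big(q^{1/2}(1+Z^2)\big).
\]
In both cases, uniformly in $N,t,\theta$,
\begin{equation}\label{ivt}
\E U(N+1,t+Z)-U(N,t)=q^{-\epsilon}\big(d_\theta+O(\epsilon)\big).
\end{equation}
Fix $\epsilon$ so small that (\ref{ivt}) has opposite signs at $\theta_-$ and $\theta_+$. Its left side is continuous in $(\theta,t)$, so it has a smallest zero $\vartheta(N,t)\in\Theta$. This function is lower semicontinuous in $t$, hence Borel. With $\theta_k(t)=\vartheta(n+1-k,t-kh)$, the functions
\[
w_k(t)=U(n+1-k,t-kh),\qquad 0\le k\le n,
\]
satisfy $w_k=P_kw_{k-1}$ exactly.

Since $|\partial^iU|\le Cq^{(r+1-i)/2-\epsilon}$ for $i\le2$, we have $\|w_0^{(m)}\|\le Cn^{-\epsilon}$. On the other hand, $w_n$ is a translate of the fixed function $U(1,\cdot)$. This function is not a polynomial, so $(s^m/D)*U(1,\cdot)$ is nonzero at some point.

It remains to start from rest. Multiply $w_0$ by $\chi(t/S)$, where $\chi$ is smooth, vanishes on $(-\infty,-2]$ and equals one on $[-1,\infty)$. For $S^2\ge n+1$, the bounds on $\partial^iU$ show that the $m$-th derivative is still at most $Cn^{-\epsilon}$. As $S\to\infty$, the resulting signal $(s^m/D)*w_n$ converges pointwise to the original one, by dominated convergence. Take $S$ large, shift time by $2S$, and set $x_0=(1/D)*w_0$. Then $|x_0|_m\le Cn^{-\epsilon}$ and $\|x_n^{(m)}\|\ge c$.
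\end{IEEEproof}

\begin{rem}
Laws of orders zero and one that pass the peak test do exist. Examples are $(D,M,R)=((s+1)^2,1,0)$ and $((s+1)(s+2),\gamma s,s+2)$ with $0<3\gamma<e^{-\theta_+}$. Note also that under linear drag the raw command $u_k$ contains the speed, so it is a message of order one. The signal to transmit is the net action $a_k$.
\end{rem}

\subsection{Laws That Pass Only the $\mathcal{H}_\infty$ Test}

Without nonnegativity, a version of Theorem~\ref{main} holds for short intervals. It covers, for instance, the law of \cite{Ploeg} near zero delay, where $T_0=1/(1+hs)$.

\begin{prop}\label{small}
Let $r\ge2$ and $\deg M<p$. Suppose that $|T_{\theta_0}(\ii\omega)|^2\le1/(1+c\omega^2)$ for some $\theta_0\ge0$ and all $\omega$. Then there is $J>0$ such that, on $\Theta=[\theta_0-J,\theta_0+J]\cap[0,\infty)$, the law is $m$-robust for $m=0,1,2$ and (\ref{B1})--(\ref{B4}) hold.
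\end{prop}

\begin{IEEEproof}
Let $Q$ be convolution by $\mu_{\theta_0}$. Put $h=-T_{\theta_0}'(0)$ and $F(\omega)=e^{\ii\omega h}T_{\theta_0}(\ii\omega)$, so that $|F'(\omega)|\le C|\omega|$. For $0\le i\le3$ and large $j$, the hypothesis gives
\[
\|\omega^iF^j\|_2^2\le Cj^{-i-1/2},\quad \|(\omega^iF^j)'\|_2^2\le Cj^{-i+1/2}.
\]
The Carlson--Beurling inequality $(\int|g|)^2\le C\|\hat g\|_2\|\hat g'\|_2$ then verifies the hypothesis of Lemma~\ref{norms}(v). So $Q$ satisfies (\ref{heat}).

The value $(P_j-Q)w(t)$ is an increment of $(M/D)*w$ over a time at most $J$. The function $sM/D$ is proper and vanishes to third order at $0$. Hence $\|(P_j-Q)w\|\le CJ[w]_3$, with $C$ independent of $J$. From
\begin{equation}\label{duh2}
w_k=Q^kw_0+\sum_{j=1}^kQ^{k-j}(P_j-Q)w_{j-1}
\end{equation}
we obtain, with $a=(3-m)/2$,
\[
[w_k]_3\le\frac{C[w_0]_m}{(k+1)^a}+CJ\sum_{j=1}^k\frac{[w_{j-1}]_3}{(k-j+1)^{3/2}} .
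\]
Since $a\le3/2$, we have $\sum_j(k-j+1)^{-3/2}j^{-a}\le C(k+1)^{-a}$. For small $J$, induction gives $[w_k]_3\le C(k+1)^{-a}[w_0]_m$. Inserting this in (\ref{duh2}) yields (\ref{master}). The conclusions follow from (\ref{heat}) and (\ref{master}) as before.
\end{IEEEproof}

The restriction to short intervals cannot be removed.

\begin{prop}\label{counter}
There is a law of order two with $\sup_\omega|T_\theta(\ii\omega)|\le1$ for every $\theta\ge0$ whose gain in $|\cdot|_m$, over delay patterns in $[0,\pi]$, grows exponentially in $k$ for $m=0,1,2$.
\end{prop}

\begin{IEEEproof}
Take $\tau=0$ and $D=(s+\epsilon)(s^2+\epsilon s+1)$ with $0<\epsilon\le1/20$, and let
\[
A\df\frac MD=\frac{0.9\,\epsilon s^2}{D},\qquad B\df\frac RD=\frac{\epsilon}{s+\epsilon}.
\]
For $|\omega|\ge1/2$ we have $|A|\le0.9$ and $|B|\le0.1$. For $|\omega|\le1/2$,
\[
|A|\le\frac{1.2\,\epsilon\omega^2}{\omega^2+\epsilon^2}\le\frac{1-|B|^2}{2}\le1-|B| .
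\]
So $|T_\theta|\le|A|+|B|\le1$.

Let $w$ be bounded with $w(t+\pi)=-w(t)$, and let $\Pi w$ be its first harmonic. We have $A(\pm\ii)=0.9+O(\epsilon)$. Also $|A(\ii l)|\le C\epsilon/|l|$ for $|l|\ge3$, and $|B(\ii l)|\le\epsilon/|l|$ for $l\ne0$. The Cauchy--Schwarz inequality, applied to the Fourier series, gives
\[
\|A*w-0.9\,\Pi w\|+\|B*w\|\le C\epsilon\|w\|
\]
with an absolute constant $C$.

Start from $w_0=\cos t$, and let $\alpha_k$ be the amplitude of $\Pi w_k$. Choose $t-\theta_{k+1}(t)$ to be the latest extremum of $\Pi w_k$. This is a sample-and-hold delay, and it preserves $w(t+\pi)=-w(t)$. If $\|w_k\|\le\alpha_k$, then $w_{k+1}$ is within $C\epsilon\alpha_k$ of a square wave of height $0.9\alpha_k$. The first harmonic of that wave has amplitude $(3.6/\pi)\alpha_k$. For small $\epsilon$ we get $\alpha_{k+1}\ge1.1\alpha_k\ge\|w_{k+1}\|$, so $\alpha_k\ge1.1^k$ by induction. The first harmonic of $x_k^{(m)}$ has amplitude $\alpha_k/|D(\ii)|$. The cutoff used in Proposition~\ref{fail} makes the motion start from rest.
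\end{IEEEproof}

\section{Random Delays}

For random delays a frequency-domain test is enough, and it need only hold on average. Fix a probability measure $\nu$ on $[0,\infty)$, possibly with unbounded support. Call the delays \emph{$\nu$-distributed} if the $\theta_k(\cdot)$ are jointly measurable processes, independent for different $k$, and $\theta_k(t)$ has law $\nu$ for every $k$ and $t$. Their correlation in time is arbitrary. An example is the age of the latest packet on independent stationary links with bursty losses. The leader is deterministic. Define
\[
\Lambda\df\sup_\omega\int|T_\theta(\ii\omega)|^2\,\nu(d\theta),\qquad
\bar T\df\int T_\theta\,\nu(d\theta).
\]
Note that $\Lambda\ge1$, because $T_\theta(0)=1$.

\begin{theorem}\label{random}
Consider any law (\ref{law}), of order $r$.

\noindent{\bf (A)} For every $k$,
\[
\sup\frac{\E\|w_k\|_2^2}{\|w_0\|_2^2}=\Lambda^k ,
\]
where the supremum is over all $\nu$-distributed delays and all leaders with $0<\|w_0\|_2<\infty$. It is unchanged if the delays are required to be constant in time.

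\noindent{\bf (B)} Suppose that $\Lambda=1$, that $\nu$ has finite variance, and that $|\bar T(\ii\omega)|^2\le1-c\omega^2$ near $\omega=0$. Then, for all $\nu$-distributed delays and all $k$,
\begin{equation}\label{ms}
\sum_{i=0}^p\E\|(x_k-\E x_k)^{(i)}\|_2^2\le C\sum_{i=r}^p\|x_0^{(i)}\|_2^2 .
\end{equation}
Moreover, $\|\E x_k^{(i)}\|_2\le\|x_0^{(i)}\|_2$ for $0\le i\le p$.
\end{theorem}

Since $D$ is Hurwitz, $\|w_k\|_2^2$ is comparable to $\sum_{i=0}^p\|x_k^{(i)}\|_2^2$. For action exchange, (\ref{ms}) bounds even the fluctuation of the position by the energy of the leader's acceleration and its derivatives.

\begin{IEEEproof}
{\bf (A)} By Lemma~\ref{freeze}, $w_k(t)$ depends only on $w_{k-1}$ and on the single variable $\theta_k(t)$, which is independent of $w_{k-1}$. Integrating first over this variable and then over $t$ gives
\begin{equation}\label{one}
\E\|P_kw_{k-1}\|_2^2=\E\int\|\mu_\theta*w_{k-1}\|_2^2\,\nu(d\theta).
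\end{equation}
By Plancherel's theorem this is at most $\Lambda\,\E\|w_{k-1}\|_2^2$.

For delays that are constant in time, the mean energy spectrum of $w_k$ is that of $w_0$ multiplied by $(\int|T_\theta|^2d\nu)^k$. Long sinusoidal bursts therefore approach the ratio $\Lambda^k$.

{\bf (B)} All signals are locally bounded by deterministic constants, so the means exist. Independence gives $\E x_k=\bar T^k*x_0$. Since $|\bar T|\le1$ on the imaginary axis, the last claim follows.

Assume that the right side of (\ref{ms}) is finite. Put $\hat w_k=w_k-\E w_k$ and $g_k=\bar T^k*M(\partial)x_0\in\mathcal{L}_2$. Then $\hat w_0=0$ and $\hat w_k=P_k\hat w_{k-1}+\eta_k$, where
\[
\eta_k(t)=g_{k-1}(t-\theta_k(t))-(\nu*g_{k-1})(t).
\]
Given the process $\theta_k$, the term $P_k\hat w_{k-1}$ has mean zero and $\eta_k$ is deterministic. The two terms are thus orthogonal. Applying the argument of (\ref{one}) to $\hat w_{k-1}$ gives
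\[
\E\|\hat w_k\|_2^2\le\E\|\hat w_{k-1}\|_2^2+\|g_{k-1}\|_2^2-\|\nu*g_{k-1}\|_2^2 .
\]
Let $\Phi$ and $\mathcal{X}$ be the Fourier transforms of $\nu$ and of $x_0^{(r)}$. Summing over the links,
\[
\E\|\hat w_k\|_2^2\le\frac1{2\pi}\int\Sigma_k(\omega)\frac{|M(\ii\omega)|^2}{\omega^{2r}}|\mathcal{X}(\omega)|^2d\omega,
\]
where $\Sigma_k=(1-|\Phi|^2)\sum_{j<k}|\bar T|^{2j}$.

Near $\omega=0$ we have $1-|\Phi|^2\le\omega^2\operatorname{Var}\nu$, so $\Sigma_k\le C$. At all frequencies,
\[
|\bar T|^2+|M/D|^2(1-|\Phi|^2)=\int|T_\theta|^2d\nu\le1,
\]
so $\Sigma_k|M|^2\le|D|^2$. The integrand is therefore at most $C(1+\omega^2)^{p-r}|\mathcal{X}|^2$. This proves (\ref{ms}).
\end{IEEEproof}

\subsection{The Exactly Decoupling Law}

We can now compute what happens to the law of \cite{Source} when the delay is not padded.

\begin{prop}\label{sourcelaw}
Consider (\ref{theirs}) with design delay $\tau$. Every constant delay $\theta\ne\tau$ gives $\sup_\omega|T_\theta(\ii\omega)|>1$. If $\beta^2\ge2\kappa$ and $\nu$ is symmetric about $\tau$ with variance $\sigma^2>0$, then
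\[
1<\Lambda\le1+\kappa\sigma^2 .
\]
\end{prop}

\begin{IEEEproof}
With $\xi=\theta-\tau$, expansion of (\ref{T}) gives
\[
|T_\theta(\ii\omega)|^2=1+\frac{2\omega^2\big[\kappa(1-\cos\omega\xi)+\beta\omega\sin\omega\xi\big]}{|D(\ii\omega)|^2}.
\]
For the first claim choose $\omega>0$ with $\sin\omega\xi=1$. For the second, symmetry removes the sine term from the average. The remaining term is positive for small $\omega\ne0$. It is at most $\kappa\sigma^2$, because $|D(\ii\omega)|^2\ge\omega^4$ and $2(1-\cos\omega\xi)\le\omega^2\xi^2$.
\end{IEEEproof}

The robustness suggested in \cite{Source} therefore does not hold uniformly in the number of agents. Under symmetric jitter, however, the loss is too slow to appear in a short string. For $\kappa=1\,\mathrm{s}^{-2}$ and $\sigma=20$\,ms, the mean energy needs at least $2500$ agents to grow by a factor $e$, however fast the jitter is.

\section{A Controller Without Synchronized Clocks}\label{design}

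Uniform robustness is recovered by reducing the feedforward gain slightly and using an ordinary time headway $h>0$. Consider
\begin{equation}\label{ours}
\begin{split}
u_k={}&-f_k(v_k)+\gamma\,a_{k-1}(t-\theta_k(t))\\
&+\beta(v_{k-1}-v_k)+V_k'(z_k-hv_k),
\end{split}
\end{equation}
where $V_k$ is a potential with minimum at $\delta_k$ and $V_k''(\delta_k)=\kappa$. The agent uses the received value as it is, without knowing its age. For $0<b_1<1/h$ and $b_2>0$ choose
\begin{equation}\label{gains}
\gamma=1-b_1h,\quad \beta=b_1+\gamma b_2,\quad \kappa=b_1b_2 .
\end{equation}
For quadratic potentials this is (\ref{law}) with $\tau=0$ and
\[
D=(s+b_1)(s+b_2),\quad M=\gamma s^2,\quad R=\beta s+\kappa .
\]
Also $M+R=(\gamma s+b_1)(s+b_2)$, so $T_0=(\gamma s+b_1)/(s+b_1)$.

\subsection{The Headway}

\begin{prop}\label{tuning}
Let the potentials be quadratic.

\noindent{\bf (A)} If $b_2\le b_1^2h/2$, the law passes the peak test on $[0,h]$.

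\noindent{\bf (B)} Let $\nu$ have mean $h$ and finite second moment $h_2$. If $b_2\le b_1^2h^2/(2h+b_1h_2)$, the hypotheses of Theorem~\ref{random}(B) hold.
\end{prop}

\begin{IEEEproof}
{\bf (A)} The impulse response of $1-s^2/D$ is
\[
g(t)=\frac{b_1^2e^{-b_1t}-b_2^2e^{-b_2t}}{b_1-b_2}\,\mathbf{1}_{\{t\ge0\}} .
\]
Since $T_\theta=T_0+\gamma(s^2/D)(e^{-\theta s}-1)$, the measure $\mu_\theta$ consists of a mass $\gamma$ at $\theta$ and the density
\[
b_1^2he^{-b_1t}+\gamma g(t)-\gamma g(t-\theta),\qquad t\ge0 .
\]
For $t<\theta$ this is positive, because $b_1^2/b_2^2\ge4>e^{b_1h}$ implies $g(t)>0$. For $t>\theta$ it equals
\[
b_1^2e^{-b_1t}\Big(h-\gamma\frac{e^{b_1\theta}-1}{b_1-b_2}\Big)+\gamma b_2^2e^{-b_2t}\,\frac{e^{b_2\theta}-1}{b_1-b_2}.
\]
The second term is nonnegative. The first is positive because, with $x=b_1h\in(0,1)$,
\[
\gamma(e^{b_1\theta}-1)\le(1-x)(e^x-1)<x-\tfrac12x^2\le h(b_1-b_2).
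\]

{\bf (B)} Expanding (\ref{T}) on the imaginary axis,
\[
\begin{split}
|D|^2(1-|T_\theta|^2)={}&(1-\gamma^2)\omega^2(\omega^2+b_2^2)\\
&-2\gamma\omega^2\big[\kappa(1-\cos\omega\theta)+\beta\omega\sin\omega\theta\big].
\end{split}
\]
The $\nu$-average of the subtracted term is at most $\gamma\omega^4(\kappa h_2+2\beta h)$. By (\ref{gains}),
\[
1-\gamma^2-\gamma(\kappa h_2+2\beta h)=b_1^2h^2-\gamma b_2(2\gamma h+b_1h_2),
\]
which is nonnegative. Hence
\[
|\bar T|^2\le\int|T_\theta|^2d\nu\le1-(1-\gamma^2)b_2^2\omega^2/|D|^2 .
\]
\end{IEEEproof}

Part (A) gives a headway equal to the largest delay, which is the headway that \cite{Source} obtains with synchronized clocks. The gains $\beta$ and $\kappa$ may be arbitrarily small.

\subsection{Nonlinear Potentials}

Now allow different nonlinear potentials, for example ones with a barrier. Assume that for some $e_0,\Gamma>0$ each $V_k$ is $C^2$ on $[\delta_k-e_0,\delta_k+e_0]$ and
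\begin{equation}\label{apf}
|V_k'(\delta_k+e)-\kappa e|\le\Gamma e^2,\qquad |e|\le e_0 .
\end{equation}
Write $e_k\df z_k-hv_k-\delta_k$.

\begin{theorem}\label{nonlinear}
Consider (\ref{plant}) with the law (\ref{ours})--(\ref{gains}), where $b_2\le b_1^2h/2$ and (\ref{apf}) holds. For every $\bar v>0$ there are $\bar\alpha,C>0$ with the following property. If $0\le v_0\le\bar v$ and $\|a_0\|\le\alpha\le\bar\alpha$, then for every delay pattern in $[0,h]$ and every $k\ge1$:

\noindent{\bf (A)} The solution exists for all time, $\|a_k\|+\|e_k\|\le C\alpha$, and $-C\alpha\le v_k\le\bar v+C\alpha$.

\noindent{\bf (B)} $z_k\ge\delta_k-C\alpha$. So there is no collision if $C\alpha<\inf_k\delta_k$.

\noindent{\bf (C)} If $a_0(t)\to0$, then $v_{k-1}(t)-v_k(t)\to0$ and $e_k(t)\to0$.
\end{theorem}

\begin{IEEEproof}
{\bf (A)} Put $d_k=V_k'(\delta_k+e_k)-\kappa e_k$ and
\[
\eta_k(t)=\gamma\big(a_{k-1}(t-\theta_k(t))-a_{k-1}(t)\big)+d_k(t).
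\]
Then $w_k=P_kw_{k-1}+d_k$. Since $1-(1+hs)T_0=-\gamma hs^2/(s+b_1)$, we also have
\begin{equation}\label{local}
\begin{split}
x_k&=T_0*x_{k-1}+\frac1D*\eta_k,\\
e_k&=-\frac{\gamma h}{s+b_1}*a_{k-1}-\frac{1+hs}{D}*\eta_k .
\end{split}
\end{equation}
Let $E(t)=\sup_{t'\le t}|e_k(t')|$. This function is continuous and starts at zero. As long as $E\le e_0$, (\ref{apf}) and (\ref{local}) give
\[
E\le C_1\|a_{k-1}\|+C_2E^2 .
\]
Suppose that $2C_1\|a_{k-1}\|<\min\{e_0,1/(2C_2)\}$. Then $E$ never reaches this minimum, the solution is global, and
\begin{equation}\label{quad}
\|e_k\|\le2C_1\|a_{k-1}\|,\qquad \|d_k\|\le C\|a_{k-1}\|^2 .
\end{equation}

Take $\bar\alpha\le\bar v$ and put $\alpha_k=\min\{\alpha,\bar v(k+1)^{-1/2}\}$. Let $x_k^{\rm lin}$ be the response with quadratic potentials and the same delays. By Theorem~\ref{main}(A) and (\ref{rates}), $\|a_k^{\rm lin}\|\le C_0\alpha_k$ for some $C_0\ge1$. We prove by induction that $\|a_k\|\le2C_0\alpha_k$. This holds for $k=0$. If it holds for all indices below $k$ and $\bar\alpha$ is small, then (\ref{quad}) applies up to index $k$. We have
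\[
w_k-w_k^{\rm lin}=\sum_{j=1}^kP_k\cdots P_{j+1}d_j .
\]
By (\ref{rates}) and (\ref{sums}),
\[
\|a_k-a_k^{\rm lin}\|\le C\sum_{j=1}^k\frac{\min\{\alpha^2,\bar v^2/j\}}{k-j+1}\le C\alpha_k^2L_k .
\]
Moreover, $\alpha_kL_k\le\sqrt{\alpha\bar v}\,(k+1)^{-1/4}L_k\le C\sqrt{\alpha\bar v}$. So the induction closes for a small $\bar\alpha$ that does not depend on $k$.

Since $\alpha_{j-1}^2\le\alpha\bar vj^{-1/2}$, the same expansion gives $\|v_k-v_k^{\rm lin}\|\le C\alpha\bar v$. By (\ref{B4}), $v_k^{\rm lin}$ is within $C\alpha$ of the speed under a constant delay. That speed lies in $[0,\bar v]$.

{\bf (B)} This follows from (A) and $z_k=\delta_k+e_k+hv_k$.

{\bf (C)} Suppose that $a_{k-1}(t)\to0$. Upper limits in (\ref{local}) give
\[
\limsup|e_k|\le C_2\|e_k\|\limsup|e_k|\le\tfrac12\limsup|e_k| .
\]
So $e_k\to0$ and $\eta_k\to0$. The first line of (\ref{local}) then gives $a_k\to0$. It also gives $v_{k-1}-v_k\to0$, since $(1-T_0)/s$ is stable. The claim follows by induction.
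\end{IEEEproof}

\subsection{A Numerical Instance}

Let the delays range over $[0,0.2]$\,s. The upper end is the delay used in the example of \cite{Source}. In SI units take $h=0.2$, $b_1=1$ and $b_2=0.1$, so that
\[
\gamma=0.8,\qquad \beta=1.08,\qquad \kappa=0.1 .
\]
Proposition~\ref{tuning}(A) applies, so Theorems~\ref{main} and~\ref{nonlinear} hold for strings of every length. The radio link is essential at this headway. With $\gamma=0$, the $\mathcal{H}_\infty$ test reads $2\beta h+\kappa h^2\ge2$, and the same gains would require a headway of about $0.89$\,s.

\section{Conclusions}

For identical linear laws that pass the constant-delay peak test, the order of the message determines which length-independent bounds survive time-varying delays. Exchanging control actions preserves the bounds on position, speed and acceleration, and the influence of the delays on speed and spacing fades along the string. For random delays that are independent between links, variation in time is never worse in mean square than freezing the delays.

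The results assume an equilibrium start, common gains and exact knowledge by each agent of its own model. Theorem~\ref{nonlinear} also requires small leader accelerations, and no constants have been optimized. Natural next questions are large maneuvers that engage a barrier potential, and the exact jitter margin of laws whose impulse responses change sign.

\end{document}
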